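\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{Double-Wide Ad Auctions in Near-Linear Time,\\ and Format Choice in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gu, P\'al and Ryan introduced an auction for single-slot and double-wide ads on
a grid, with separable click-through rates and non-increasing position
multipliers. Their algorithms take quadratic time for the layout and the
GSP-like prices, cubic time for the VCG prices, and exponential time if the
auction must choose between two formats of each advertiser. We work in the same
model, with unit-cost arithmetic. For $N$ ads and $T$ available squares, we
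compute an optimal layout in $O(N+T\log^2 T)$ time, and all GSP-like and VCG
prices in $O(T)$ additional time. We also solve the format choice problem in
$O(N\log N+T^5)$ time, using a single minimum cut. This reduction works for any
matroid constraint on the displayed ads, given an independence oracle. All
algorithms are exact and deterministic.
\end{abstract}

\section{Introduction}
\label{section:introduction}

A retail website arranges its products in a grid and sells some of the squares
to advertisers. In the classical position
auction~\citep{Varian-2007,Edelman-2007,Aggarwal-2006}, all ads have the same
size, and sorting them gives both the layout and the prices. Sorting no longer
suffices once some ads are two squares wide. The auction then has to decide
where a wide ad is worth more than the narrow ads it displaces.

\citet{Gu-2022} formulated this problem and solved it by dynamic programming.
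With $N_1$ single-slot and $N_2$ double-wide ads, where $N_1$ is padded to at
least the number $T$ of available squares, they compute the layout and a
generalization of the generalized second-price (GSP) prices in $O(N_1N_2)$
time. Vickrey-Clarke-Groves (VCG) prices cost them another factor of
$N=N_1+N_2$. If $K$ advertisers each offer both formats and at most one may be
shown, they enumerate $2^K$ cases. We know of no later improvement of these
bounds.

We improve each of them, under the same assumptions on the click-through rates.
Table~\ref{table:results} compares the running times when $N_1$, $N_2$ and $T$
are all of order $n$. In that regime our bound for the layout is within a
logarithmic factor of the number of comparisons needed, since sorting is a
special case. (For $N_2=O(\log^2T)$, the earlier layout algorithm is already as
fast as ours.)

\begin{table}[h]
\centering
\begin{tabular}{lll}
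\hline
Task & \citet{Gu-2022} & This paper \\
\hline
Optimal layout & $O(n^2)$ & $O(n\log^2 n)$ \\
All GSP-like prices, after the layout & $O(n^2)$ & $O(n)$ \\
All VCG prices, after the layout & $O(n^3)$ & $O(n)$ \\
Prices with many ads per advertiser, after the layout & $O(n^3)$ & $O(n\log n)$ \\
Layout with format choice & $O(2^K n^2)$ & $O(n^5)$ \\
\hline
\end{tabular}
\caption{\label{table:results} Running times for $N_1,N_2,T=\Theta(n)$.}
\end{table}

The first four bounds come from a stability property. If the sorted lists of
scores are shifted by $O(d)$ places, the optimal layout, viewed as a lattice
path, moves by $O(d)$, however large the numerical changes are. This lets us
refine the layout in $O(\log T)$ phases. It also shows that all layouts needed
for pricing lie in one strip of constant width. The last bound comes from a
different observation. With two formats, the conditions for selecting
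compatible ads can be written as implications between Boolean variables, and so
can the conditions for tiling the grid.

Several related models have been studied. \citet{Colini-Baldeschi-2019} assign
unit-size ads of $k$ types to $n$ slots in $O(n^2(k+\log n))$ time, and in
$O(kn^{2k+1})$ time if there are rules on the gaps between ads.
\citet{Cavallo-2018} obtain GSP and VCG prices in matching auctions from the
bidders' allocation curves. With arbitrary ad sizes, related layout problems are
NP-hard~\citep{Deng-2013,Cavallo-2017}, and recent work gives approximation
mechanisms~\citep{Aggarwal-2022,Batziou-2026}.

Our proofs adapt known techniques. Scaling guided by a proximity theorem follows
\citet{Hochbaum-1990}. The exchange in Lemma~\ref{lemma:proximity} is the
translation submodularity of discrete convex analysis~\citep{Murota-2003}.
Storing the slopes of a dynamic program in a search tree with lazy updates is
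the method of \citet{Agarwal-2009} for Lipschitz isotonic regression. We modify
it to handle ads that cover two squares. The encoding of quadratic objectives,
ordered labels and monotone constraints by cuts is
standard~\citep{Picard-1975,Ishikawa-2003,Hochbaum-2010}. Our contribution there
is to bring the format choice problem into this form, using a theorem of
\citet{Rado-1942}.

\subsection{Structure of the paper}

Section~\ref{section:model} recalls the click-through rate model.
Section~\ref{section:layout} gives the layout algorithm
(Theorem~\ref{theorem:layout}), and Section~\ref{section:pricing} gives the
pricing algorithms (Theorem~\ref{theorem:pricing}).
Section~\ref{section:extensions} treats format choice and matroid constraints
(Theorem~\ref{theorem:matroid}), and then advertisers with many ads
(Theorem~\ref{theorem:many}).

\section{Click-through rate model}
\label{section:model}

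Unavailable squares play no role, so we number only the available ones, as
$1,2,\dots,T$ in row-major order. We assume $T\ge2$. A single-slot ad at
position $t$ covers square $t$. A double-wide ad at position $t$ covers squares
$t$ and $t+1$. This is allowed only for $t$ in a given set
$P\subseteq\{1,\dots,T-1\}$, which records the pairs of available squares that
are neighbors in a row.

\begin{definition}[Separable click-through rates, \citealp{Gu-2022}]
\label{definition:model}
Each ad $a$ has a factor $\alpha_a>0$, and there are position multipliers
$\beta_1\ge\dots\ge\beta_T>0$ and $\gamma_1\ge\dots\ge\gamma_{T-1}>0$. At
position $t$, ad $a$ has click-through rate $\alpha_a\beta_t$ if it is
single-slot and $\alpha_a\gamma_t$ if it is double-wide.
\end{definition}

This model is assumed throughout. No relation between the two sequences of
multipliers is needed. We set $\beta_{T+1}=\gamma_T=\gamma_{T+1}=0$ and
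\[
\delta_t=\beta_t-\beta_{t+1}\ge0,\qquad
\varepsilon_t=\gamma_t-\gamma_{t+1}\ge0\qquad(1\le t\le T).
\]
We write $[\,\cdot\,]$ for the indicator of a condition.

\section{Layout algorithm}
\label{section:layout}

We first rewrite the layout problem as an optimization over integer sequences
(Section~\ref{subsection:problem}). We then prove that its solutions are stable
(Section~\ref{subsection:proximity}) and use this to design the algorithm
(Section~\ref{subsection:algorithm}).

\subsection{Input}

The input consists of $T$, $P$, the multipliers, a reserve price $r\ge0$, and
$N$ ads. Ad $a$ has a width, a factor $\alpha_a$ and a bid $b_a\ge0$. Its
\emph{score} is $b_a\alpha_a$. Ads with bids below $r$ are discarded. Arithmetic
operations and comparisons take unit time.

\subsection{Optimization problem}
\label{subsection:problem}

An \emph{assignment} places some of the ads at allowed positions without
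overlap. Its \emph{value} is the sum, over the displayed ads, of the score times
the position multiplier. We seek an assignment of maximum value.

Let $x_1\ge x_2\ge\cdots$ be the scores of the single-slot ads and $y_1\ge
y_2\ge\cdots$ those of the double-wide ads. Both lists are continued by
fictitious ads of score zero. A \emph{tiling} is a partition of $\{1,\dots,T\}$
into single tiles $\{t\}$ and double tiles $\{t,t+1\}$ with $t\in P$. Every
assignment determines a tiling, in which the empty squares are single tiles. As
\citet{Gu-2022} observe, the rearrangement inequality shows that the best way to
fill a tiling puts $x_k$ in the $k$-th single tile and $y_l$ in the $l$-th
double tile. We denote the resulting value by $F$. It suffices to maximize $F$
over tilings.

We encode a tiling by $z=(z_0,\dots,z_T)$, where $z_t$ counts the squares among
$1,\dots,t$ that belong to double tiles. For example, the tiling
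$\{1\},\{2,3\},\{4\},\{5,6\}$ has $z=(0,0,1,2,2,3,4)$. Call an integer sequence
$z_0,\dots,z_T$ a \emph{walk} if, for all $t\ge1$,
\begin{equation}
\label{equation:walk}
z_t-z_{t-1}\in\{0,1\},\qquad\text{and}\qquad
z_t=z_{t-1}+1\ \text{ if $z_{t-1}$ is odd}.
\end{equation}
The tilings are exactly the walks with $z_0=0$ and with $z_t$ even for all
$t\notin P$.

\begin{lemma}
\label{lemma:lattice}
Walks are closed under adding an even constant, and under pointwise maximum and
minimum.
\end{lemma}

\begin{proof}
The first claim is clear. Let $z,z'$ be walks. Their maximum and minimum have
increments in $\{0,1\}$. Fix $t$ and suppose $z_{t-1}\le z'_{t-1}$. If
$z'_{t-1}$ is odd, then $z'$ increases at step $t$, and so does the maximum. If
$z_{t-1}$ is odd, then $z_t=z_{t-1}+1$. Also $z'_t\ge z_{t-1}+1$, because
$z'_{t-1}$ is either larger than $z_{t-1}$ or odd. So the minimum increases.
\end{proof}

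Among the first $t$ squares, $t-z_t$ are single tiles and $\lceil z_t/2\rceil$
begin a double tile. Hence the multipliers of the $k$-th single tile and the
$l$-th double tile are
\begin{equation}
\label{equation:multipliers}
\mu_k(z)=\sum_{t=1}^T\delta_t\,[t-z_t\ge k],\qquad
\nu_l(z)=\sum_{t=1}^T\varepsilon_t\,[z_t\ge2l-1].
\end{equation}
These sums are zero if the tile does not exist. It follows that
\[
F(z)=\sum_{t=1}^T h_t(z_t),\qquad\text{where}\quad
h_t(m)=\delta_t\sum_{k=1}^{t-m}x_k+\varepsilon_t\sum_{l=1}^{\lceil m/2\rceil}y_l
\quad(0\le m\le t).
\]
The \emph{marginal} of a function $h$ on the integers is $m\mapsto h(m)-h(m-1)$.
The marginal of $h_t$ is
\begin{equation}
\label{equation:marginal}
g_t(m)=
\begin{cases}
-\delta_t x_{t-m+1}+\varepsilon_t y_{(m+1)/2} & \text{if $m$ is odd,}\\
-\delta_t x_{t-m+1} & \text{if $m$ is even.}
\end{cases}
\end{equation}
We put $x_k=x_1$ and $y_k=y_1$ for $k\le0$, and use \eqref{equation:marginal} to
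extend $g_t$ and $h_t$ to all of $\Z$. Since the scores are sorted and
$\delta_t,\varepsilon_t\ge0$,
\begin{equation}
\label{equation:concave}
g_t(m+2)\le g_t(m)\qquad\text{for all }m\in\Z.
\end{equation}

\subsection{Proximity}
\label{subsection:proximity}

A \emph{band} is the set of all tilings whose coordinates $z_t$ lie in
prescribed intervals. The set of all tilings is a band. The \emph{distance}
between two tilings $z,z'$ is $\max_t|z_t-z'_t|$.

Let $F(z)=\sum_t h_t(z_t)$ and $F'(z)=\sum_t h'_t(z_t)$ be two objectives, with
marginals $g_t$ and $g'_t$. For an even $d\ge0$, we call them \emph{$d$-close} if
\[
g'_t(m+d)\le g_t(m)\quad\text{and}\quad g_t(m+d)\le g'_t(m)
\qquad\text{for all $t$ and $m$.}
\]

\begin{lemma}[Proximity]
\label{lemma:proximity}
Let $F$ and $F'$ be $d$-close, and let $z$ maximize $F$ over a band $\B$. Then
some maximizer of $F'$ over $\B$ is within distance $d$ of $z$.
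\end{lemma}

\begin{proof}
Let $z'$ maximize $F'$ over $\B$, and put
\[
p=\max(z,\,z'-d),\qquad q=\min(z',\,z+d).
\]
These are walks by Lemma~\ref{lemma:lattice}. Each of $p_t,q_t$ lies between
$z_t$ and $z'_t$ and has the parity of one of them. So $p,q\in\B$.

If $z'_t\le z_t+d$, then $(p_t,q_t)=(z_t,z'_t)$. Otherwise
$(p_t,q_t)=(z'_t-d,\,z_t+d)$, and
\[
h_t(p_t)-h_t(z_t)=\sum_{m=z_t+1}^{z'_t-d}g_t(m)
\ge\sum_{m=z_t+1}^{z'_t-d}g'_t(m+d)=h'_t(z'_t)-h'_t(q_t).
\]
Summing over $t$ gives $F(p)+F'(q)\ge F(z)+F'(z')$. Since $F(p)\le F(z)$ and
$F'(q)\le F'(z')$, both $p$ and $q$ are maximizers of their objectives.

Now repeat the argument with $(F',q)$ in place of $(F,z)$ and $(F,z)$ in place
of $(F',z')$. It shows that $\max(q,z-d)$ maximizes $F'$ over $\B$. Since $q\le
z+d$, this tiling is within distance $d$ of $z$.
\end{proof}

\subsection{Algorithm}
\label{subsection:algorithm}

\begin{theorem}
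\label{theorem:layout}
Under Definition~\ref{definition:model}, an optimal assignment can be computed
in $O(N+T\log^2T)$ time and $O(N+T)$ space.
\end{theorem}

The algorithm has three parts: preprocessing, a fast dynamic program for
objectives whose marginals have few jumps, and a scaling loop that calls the
dynamic program $O(\log T)$ times.

\subsubsection{Preprocessing}

We select the $T+1$ highest scores of each width and sort them, in $O(N+T\log
T)$ time. No other score affects the layout or the prices, so we replace the
rest by zeros. Any value $g_t(m)$ can then be computed in constant time.

\subsubsection{Dynamic programming}

A \emph{token} is a pair $(p,w)$ of a location $p\in\Z$ and a weight $w\ge0$. It
is \emph{even} or \emph{odd} according to the parity of $p$. A \emph{token list}
consists of two real constants $L_0,L_1$ and a finite list of tokens sorted by
location, with repeated locations allowed. It represents the function
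\[
D(m)=L_{m\bmod2}-\sum_{\substack{\text{tokens }(p,w)\\ p\le m,\ p\equiv m\ (\mathrm{mod}\ 2)}}w .
\]
To add two such functions, we add the constants and merge the lists.

\begin{lemma}
\label{lemma:solver}
Let $H_0,\dots,H_T:\Z\to\R$ have marginals given by token lists with $O(1)$
tokens each. A walk that maximizes $\sum_{t=0}^TH_t(z_t)$ subject to $0\le
z_T\le T$ can be found in $O(T\log T)$ time and $O(T)$ space.
\end{lemma}

\begin{proof}
Let $f_t(m)$ be the maximum of $\sum_{s\le t}H_s(z_s)$ over the finitely many
sequences $z_0,\dots,z_t$ that satisfy \eqref{equation:walk} and end at $m$.
Then $f_0=H_0$ and $f_t=H_t+\widehat f_{t-1}$, where
\[
\widehat f(m)=
\begin{cases}
f(m-1) & \text{if $m$ is odd,}\\
\max\{f(m-1),f(m)\} & \text{if $m$ is even.}
\end{cases}
\]
If $f$ has marginal $D$, then $\widehat f$ has marginal
\begin{equation}
\label{equation:update}
\widehat D(m)=
\begin{cases}
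\min\{D(m-1),0\} & \text{if $m$ is odd,}\\
D(m-1)+\max\{D(m),0\} & \text{if $m$ is even.}
\end{cases}
\end{equation}
We maintain a token list for the marginal $D_t$ of $f_t$.

\emph{Updating the list.} Suppose $D$ is given by a token list, and let
$\lambda=\max\{L_0,0\}$. Cut the list into a \emph{head} followed by a
\emph{tail}, so that the even tokens of the head have total weight $\lambda$.
This may require splitting one token into two at the same location. If the even
tokens of the whole list weigh less than $\lambda$, the head is the whole list.

Let $E(m)$ be the weight of the even tokens at locations at most $m$. Since the
list is sorted, $\min\{E(m),\lambda\}$ of this weight is in the head and the
rest is in the tail. For even $m$ we have $D(m)=L_0-E(m)$, and so
\begin{align*}
\max\{D(m),0\}&=\lambda-\min\{E(m),\lambda\},\\
\min\{D(m),0\}&=\min\{L_0,0\}-\bigl(E(m)-\min\{E(m),\lambda\}\bigr).
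\end{align*}
Substitute these into \eqref{equation:update}. The even tokens of the head stay
in place, and every other token moves right by one. Thus we obtain a token list
for $\widehat D$ as follows.
\begin{enumerate}
\item Replace $(L_0,L_1)$ by $(L_1+\lambda,\ \min\{L_0,0\})$.
\item Apply $p\mapsto2\lceil p/2\rceil$ to the locations in the head.
\item Apply $p\mapsto p+1$ to the locations in the tail.
\end{enumerate}
The list remains sorted, because both maps are non-decreasing and $2\lceil
p/2\rceil\le p+1$. To complete step $t$, we add the constants of $H_t$ and
insert its tokens. Each step creates $O(1)$ tokens, so there are always $O(T)$.

\emph{Data structure.} Keep the tokens in a balanced search tree that supports
split and join, such as an AVL tree. Each node stores the even weight and the
odd weight of its subtree. These totals locate the cut, and evaluate $D$ at a
given point, in $O(\log T)$ time.

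The two maps belong to the class of non-decreasing $\varphi:\Z\to\Z$ with
$\varphi(p+2)=\varphi(p)+2$. This class is closed under composition, and a
member is determined by $\varphi(0)$ and $\varphi(1)$. The parity of
$\varphi(p)$ depends only on that of $p$. So we can apply $\varphi$ to a subtree
in constant time, by updating the location and the two totals at its root and
leaving $\varphi$ there as a pending map for the children. Pending maps are
pushed down whenever a node is visited or rotated. A step consists of $O(1)$
searches, insertions, splits and joins, and takes $O(\log T)$ time.

\emph{Recovering the walk.} For each $t<T$, record
\[
\theta_t=\inf\{m\text{ even}:D_t(m)\le0\}.
\]
It equals $-\infty$ if $L_0\le0$, and $+\infty$ if the total even weight is less
than $L_0$. Otherwise it is the location at which the cumulative even weight
first reaches $L_0$. At the end, evaluate $D_T(1),\dots,D_T(T)$ and use their
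prefix sums to choose the best $z_T\in\{0,\dots,T\}$. Then, for $t=T,\dots,1$,
set $z_{t-1}=z_t$ if $z_t$ is even and $z_t<\theta_{t-1}$, and $z_{t-1}=z_t-1$
otherwise. These choices attain the maxima in the recurrence.
\end{proof}

\subsubsection{Scaling}

The marginals \eqref{equation:marginal} can have $\Omega(T)$ jumps each, so we
coarsen them. For even $d\ge2$, let
\[
R_d(m)=d\lfloor m/d\rfloor+(m\bmod2),
\]
and let $F^d$ be an objective with marginals $g^d_t(m)=g_t(R_d(m))$. It is
determined up to an additive constant. We have $R_d(m)\equiv m\pmod2$ and
$m-d<R_d(m)\le m$. By \eqref{equation:concave}, $F^d$ and $F$ are therefore
$d$-close. Since $R_2$ is the identity, we may take $F^2=F$.

For a tiling $c$, let $\B(c,s)$ be the band of tilings within distance $s$ of
$c$.

\begin{lemma}
\label{lemma:phase}
Given a tiling $c$ and an even $d$ with $2\le d\le 2T$, a maximizer of $F^d$
over $\B(c,2d)$ can be found in $O(T\log T)$ time and $O(T)$ space.
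\end{lemma}

\begin{proof}
Only the values $g^d_t(m)$ with $c_t-2d<m\le c_t+2d$ affect comparisons within
the band. On each parity class of this window, $g^d_t$ is non-increasing and
changes at most four times. Extend it as a constant beyond both ends of the
window, separately on each parity class. The resulting function $\tilde g_t$ has
a token list with at most eight tokens, computable in constant time. Let $\tilde
h_t$ have marginal $\tilde g_t$, let $\tilde h_0=0$, and let
$\Lambda=\max_{t,m}|\tilde g_t(m)|$.

We enforce the constraints by penalties. Put $\psi_0(m)=|m|$ and, for $t\ge1$,
\[
\psi_t(m)=\max\{0,\,|m-c_t|-2d\}+[t\notin P\text{ and $m$ is odd}].
\]
A walk belongs to $\B(c,2d)$ if and only if $\sum_t\psi_t(z_t)=0$. Otherwise
this sum is at least $1$. Apply Lemma~\ref{lemma:solver} to
\[
H_t=\tilde h_t-M\psi_t,\qquad M=2T^2\Lambda+1.
\]
The marginal of $-M\psi_t$ is non-increasing on each parity class and has at
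most two jumps there, so the lemma applies.

A walk with $0\le z_T\le T$ has $|z_t|\le T$ for all $t$. Hence $\sum_t\tilde
h_t(z_t)$ exceeds $\sum_t\tilde h_t(c_t)$ by at most $2T^2\Lambda<M$. So every
such walk outside the band is worse than $c$. Inside the band, $\sum_tH_t(z_t)$
and $F^d(z)$ differ by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:layout}]
Start with the tiling $c=(0,\dots,0)$ and with $d$ equal to the least power of
two that is at least $T$. In each phase, replace $c$ by a maximizer of $F^d$
over $\B(c,2d)$. If $d=2$, stop. Otherwise halve $d$ and continue.

We claim that at the start of each phase, $\B(c,2d)$ contains an optimal tiling.
Initially this band contains all tilings. Suppose the claim holds for a phase,
and let $c'$ be the tiling it computes. By Lemma~\ref{lemma:proximity}, some
maximizer of $F$ over $\B(c,2d)$ is within distance $d$ of $c'$. That maximizer
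is an optimal tiling. It lies in $\B(c',d)$, which is the band of the next
phase.

The last phase maximizes $F^2=F$ over a band that contains an optimal tiling, so
its output is optimal. There are $\lceil\log_2T\rceil$ phases, and
Lemma~\ref{lemma:phase} bounds the cost of each.
\end{proof}

\section{Pricing algorithm}
\label{section:pricing}

Let $z^*$ be the optimal tiling just computed and $\pi^*$ its assignment. In
this section each ad is priced separately, as if it had its own advertiser.

Following \citet{Gu-2022}, the \emph{GSP-like price} of a displayed ad is the
least bid $b\ge r$ at which $\pi^*$ is still optimal and the ad's score is still
at least that of the next ad of its width. The \emph{VCG price} is the value
that the other ads would gain if the ad were removed, divided by the ad's
click-through rate in $\pi^*$.

\begin{theorem}
\label{theorem:pricing}
Under Definition~\ref{definition:model}, given $z^*$ and the sorted scores, the
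GSP-like prices and the VCG prices of all displayed ads can be computed in
$O(T)$ total time.
\end{theorem}

The proof occupies the rest of this section. Its main point is that one narrow
band serves for all the ads.

\begin{lemma}
\label{lemma:strip}
Let the scores $x',y'$ satisfy $x_{k+1}\le x'_k\le x_k$ and $y_{k+1}\le y'_k\le
y_k$ for all $k\ge1$. Then $\B(z^*,2)$ contains a tiling that is optimal for
$x',y'$.
\end{lemma}

\begin{proof}
For $k\le0$, set $x'_k=x_1$ and $y'_k=y_1$. This does not affect the value of
any tiling, and the assumed inequalities now hold for all $k\in\Z$. They give
\[
x'_{k-2}\ge x_k,\qquad y'_{k+1}\le y_k,\qquad x_{k-2}\ge x'_k,\qquad y_{k+1}\le y'_k.
\]
By \eqref{equation:marginal}, the two objectives are $2$-close. Apply
Lemma~\ref{lemma:proximity} to the band of all tilings.
\end{proof}

We represent $\B(z^*,2)$ by a layered graph $G$. Its vertices are the pairs
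$(t,m)$ with $0\le m\le t\le T$ and $|m-z^*_t|\le2$, where $m$ must be even if
$t\notin P$. The following edges are present whenever both endpoints are.
\begin{itemize}
\item For even $m$, the edge $(t-1,m)\to(t,m)$. It \emph{places} single-slot ad
$t-m$ with multiplier $\beta_t$.
\item The edge $(t-1,2l-2)\to(t,2l-1)$. It places double-wide ad $l$ with
multiplier $\gamma_t$.
\item The edge $(t-1,2l-1)\to(t,2l)$. It places nothing and has weight zero.
\end{itemize}
An edge $e$ that places an ad has weight equal to the ad's score times the
multiplier, which we denote by $\omega_e$. The paths from $(0,0)$ to layer $T$
are the tilings in $\B(z^*,2)$, and their weights are their values.

Each layer has at most five vertices, so $G$ has size $O(T)$. As in
\citet{Gu-2022}, we use forward and backward tables. Let $A(q)$ be the maximum
weight of a path from $(0,0)$ to $q$, and $B(q)$ the maximum weight of a path
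from $q$ to layer $T$. The maximum of an empty set is $-\infty$. Both tables
take $O(T)$ time to compute.

\textbf{Case 1: Single-slot ad $k$.} Let $E_k$ be the set of edges that place
this ad. A path from $(0,0)$ to layer $T$ either uses exactly one edge of $E_k$,
or uses none and ends at a vertex $(T,m)$ with $T-m<k$. Put
\[
C_k=\max\{A(T,m):T-m<k\}.
\]
For $e=(q,q')\in E_k$, none of $A(q)$, $B(q')$ and $C_k$ depends on $x_k$. If
the ad's score is lowered to $\xi\in[x_{k+1},x_k]$, Lemma~\ref{lemma:strip}
shows that the optimal value over \emph{all} assignments becomes
\begin{equation}
\label{equation:envelope}
\max\Bigl\{C_k,\ \max_{e=(q,q')\in E_k}\bigl(A(q)+B(q')+\omega_e\xi\bigr)\Bigr\}.
\end{equation}
This is a maximum of at most $|E_k|+1$ linear functions $\kappa+\omega\xi$.

The value of $\pi^*$ is $\kappa^*+\omega^*\xi$, where $\omega^*=\mu_k(z^*)$ and
$\kappa^*=F(z^*)-\omega^*x_k$. At $\xi=x_k$, it is at least each function in
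\eqref{equation:envelope}. Functions with $\omega\ge\omega^*$ cannot overtake it
as $\xi$ decreases. So, if $\alpha$ is the ad's factor, its GSP-like price is
\begin{equation}
\label{equation:gsp}
\max\Bigl\{r,\ \frac{x_{k+1}}{\alpha},\
\max_{(\kappa,\omega):\,\omega<\omega^*}\frac{\kappa-\kappa^*}{\alpha(\omega^*-\omega)}\Bigr\}.
\end{equation}

\textbf{Case 2: Double-wide ad $l$.} The same argument applies with $y$ and
$\nu_l$ in place of $x$ and $\mu_k$. The paths that do not place the ad are now
those ending at $(T,m)$ with $m<2l$.

Each edge places at most one ad. Hence evaluating \eqref{equation:gsp} for all
displayed ads takes $O(T)$ time.\footnote{The explicit formula of
\citet{Gu-2022} compares $\pi^*$ only with assignments that still display the
ad. To obtain that variant, omit $C_k$. This is correct because the tilings that
display the ad form a band, to which Lemma~\ref{lemma:proximity} also applies.}

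\subsection{VCG pricing}

Removing single-slot ad $k$ replaces $x_j$ by $x_{j+1}$ for all $j\ge k$.
Lemma~\ref{lemma:strip} covers this change as well, so the new optimum is
attained in $G$. Compute one more backward table $B'$, in which \emph{every}
$x_j$ is replaced by $x_{j+1}$. On a path through an edge of $E_k$, the earlier
single-slot ads have indices below $k$ and the later ones have indices above
$k$. The optimal value without ad $k$ is therefore
\[
W_k=\max\Bigl\{C_k,\ \max_{e=(q,q')\in E_k}\bigl(A(q)+\omega_ex_{k+1}+B'(q')\bigr)\Bigr\},
\]
and the ad's VCG price is $(W_k-\kappa^*)/(\alpha\omega^*)$. The same table $B'$
serves for every $k$. For double-wide ads we use a backward table in which every
$y_j$ is replaced by $y_{j+1}$. The total time is again $O(T)$, which completes
the proof of Theorem~\ref{theorem:pricing}.

\section{Extensions}
\label{section:extensions}

We now turn to the two settings of \citet{Gu-2022} in which an advertiser may
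own several ads.

\subsection{Single-slot vs.\ double-wide}

Suppose an advertiser may submit an ad of each width, with unrelated bids and
factors, and at most one of them may be displayed. The sets of ads that may be
displayed together are then the independent sets of a partition matroid. We
solve the problem for an arbitrary matroid on the ads. This also covers nested
limits, such as one ad per product, three per brand and ten per page.

\begin{theorem}
\label{theorem:matroid}
Assume Definition~\ref{definition:model}, and let a matroid on the $N$ ads be
given by an independence oracle. Among the assignments whose displayed ads are
independent, one of maximum value can be computed in $O(N\log N+T^5)$ time and
$O(N+T^4)$ oracle calls. In particular, the format choice problem can be solved
in $O(N\log N+T^5)$ time.
\end{theorem}

We call such assignments \emph{feasible}. The proof has three steps.

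\subsubsection{Preprocessing}

For each width, scan its ads in order of non-increasing score. Keep an ad if it
forms an independent set with the ads of that width kept so far, and stop once
$T$ ads are kept. This takes $O(N\log N)$ time and $O(N)$ oracle calls.

Some optimal feasible assignment uses only kept ads. To see this, let $S$ be the
set displayed by an optimal feasible assignment, and suppose $a\in S$ was not
kept. Let $Q$ be the set of kept ads of the same width that precede $a$ in the
order. Either $Q$ is an independent set of size $T>|S\setminus\{a\}|$, or $Q$
spans $a$. In both cases, some $a'\in Q$ lies outside the span of
$S\setminus\{a\}$. Replacing $a$ by $a'$ preserves feasibility and does not
decrease the value. We repeat this until only kept ads remain.

Next, add fictitious ads of score zero until there are $n=2T$ ads of each width.
A set is declared independent if its real ads are independent. There are at
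least $T$ fictitious ads of each width. Index the remaining ads so that their
scores are $x_1\ge\dots\ge x_n$ and $y_1\ge\dots\ge y_n$, and put
$x_{n+1}=y_{n+1}=0$.

For $0\le i,j\le n$, let $\rho(i,j)$ be the rank of the set formed by the first
$i$ single-slot ads and the first $j$ double-wide ads. For each $i$, one greedy
scan gives $\rho(i,0),\dots,\rho(i,n)$. The whole table takes $O(T^2)$ oracle
calls.

\subsubsection{Thresholds}

Instead of naming the ad in each tile, we only specify how good it must be. A
\emph{threshold system} is a pair of sequences $\mathbf i=(i_1,\dots,i_T)$ and
$\mathbf j=(j_1,\dots,j_T)$ with entries in $\{1,\dots,n\}$ such that, with
$i_0=j_0=0$,
\begin{equation}
\label{equation:rank}
\rho(i_k,j_l)\ge k+l\qquad\text{for all }0\le k,l\le T.
\end{equation}
For a tiling $z$ and a threshold system, let
\[
\Phi(z,\mathbf i,\mathbf j)=\sum_{k=1}^T\mu_k(z)\,x_{i_k}+\sum_{l=1}^T\nu_l(z)\,y_{j_l}.
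\]

We use the following theorem of \citet{Rado-1942}. A finite family of sets in a
matroid has distinct representatives that form an independent set if and only
if the union of any $s$ members of the family has rank at least $s$, for every
$s$.

\begin{lemma}
\label{lemma:thresholds}
The maximum of $\Phi$ equals the optimal value of a feasible assignment. A
maximizer of $\Phi$ can be converted into an optimal feasible assignment in
$O(T^5)$ time and $O(T^4)$ oracle calls.
\end{lemma}

\begin{proof}
Take a feasible assignment, with tiling $z$. Add fictitious ads to its displayed
set until the set has exactly $T$ ads of each width. Let $i_1<\dots<i_T$ and
$j_1<\dots<j_T$ be their indices. The set is independent, so
\eqref{equation:rank} holds. The sequences $\mu_k(z)$ and $\nu_l(z)$ are
non-increasing. By the rearrangement inequality, $\Phi(z,\mathbf i,\mathbf j)$
is at least the value of the assignment.

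Conversely, take a tiling $z$ and a threshold system. For $1\le k,l\le T$, let
$X_k$ be the set of the first $i_k$ single-slot ads, and $Y_l$ the set of the
first $j_l$ double-wide ads. Consider a subfamily of these $2T$ sets. Let $k$
and $l$ be the largest indices of an $X$-set and a $Y$-set in it, taking $0$ if
there is none. The subfamily has at most $k+l$ members, and its union has rank
at least $\rho(i_k,j_l)\ge k+l$. By Rado's theorem, the $2T$ sets have distinct,
independent representatives.

Put the representative of $X_k$ in the $k$-th single tile and that of $Y_l$ in
the $l$-th double tile, whenever these tiles exist. Then drop the fictitious
ads. The result is feasible, and its value is at least $\Phi(z,\mathbf i,\mathbf
j)$.

The representatives can be found by matroid intersection~\citep{Edmonds-1970}.
The ground set consists of the $O(T^2)$ pairs of a set and one of its ads. One
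matroid allows at most one pair per set. The other requires the ads to be
distinct and independent. There are $2T$ augmentations, and each makes $O(T^3)$
independence tests on sets of size $O(T)$.
\end{proof}

\subsubsection{Minimum cut}

We describe $(z,\mathbf i,\mathbf j)$ by the Boolean variables
\[
Z_{t,m}=[z_t\ge m],\qquad I_{k,i}=[i_k>i],\qquad J_{l,j}=[j_l\le j],
\]
where $0\le t,k,l\le T$ and $0\le i,j\le n$. The opposite directions of the
inequalities in $I$ and $J$ are what make the reduction work.

Some of these variables are constants. We have $Z_{t,m}=1$ for $m\le0$ and
$Z_{t,m}=0$ for $m>t$. We have $I_{0,i}=0$ and $J_{0,j}=1$. For $k,l\ge1$, we
have $I_{k,0}=J_{l,n}=1$ and $I_{k,n}=J_{l,0}=0$. This leaves $O(T^2)$ free
variables. They describe a tiling and a threshold system if and only if
\begin{align}
&Z_{t,m+1}\le Z_{t,m},\qquad I_{k,i+1}\le I_{k,i},\qquad J_{l,j}\le J_{l,j+1},
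\label{equation:c1}\\
&Z_{t-1,m}\le Z_{t,m},\qquad Z_{t,m+1}\le Z_{t-1,m},
\label{equation:c2}\\
&Z_{t-1,m}\le Z_{t,m+1}\quad\text{for odd $m$},
\label{equation:c3}\\
&Z_{t,m}\le Z_{t,m+1}\quad\text{for odd $m$ and $t\notin P$},
\label{equation:c4}\\
&J_{l,j}\le I_{k,i}\quad\text{whenever }\rho(i,j)<k+l.
\label{equation:c5}
\end{align}
Indeed, \eqref{equation:c1} says that the variables encode integers.
Conditions \eqref{equation:c2} and \eqref{equation:c3} express
\eqref{equation:walk}, and \eqref{equation:c4} says that $z_t$ is even for
$t\notin P$. Condition \eqref{equation:c5} forbids having both $i_k\le i$ and
$j_l\le j$ when $\rho(i,j)<k+l$. Since $\rho$ is non-decreasing in each
argument, this is equivalent to \eqref{equation:rank}.

By \eqref{equation:c1}, it suffices to impose \eqref{equation:c5} for the
largest applicable $i$, for each triple $(k,l,j)$. So there are $O(T^3)$
constraints, and they can be listed in $O(T^3)$ time.

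For the objective, write $x_{i_k}=\sum_{i=1}^n(x_i-x_{i+1})(1-I_{k,i})$ and
$y_{j_l}=\sum_{j=1}^n(y_j-y_{j+1})J_{l,j}$. Together with
\eqref{equation:multipliers}, this gives
\begin{multline}
\label{equation:quadratic}
\Phi=\sum_{k,t=1}^T\sum_{i=1}^n\delta_t(x_i-x_{i+1})(1-Z_{t,t-k+1})(1-I_{k,i})\\
+\sum_{l,t=1}^T\sum_{j=1}^n\varepsilon_t(y_j-y_{j+1})\,Z_{t,2l-1}J_{l,j}.
\end{multline}
Each of the $O(T^3)$ terms has the form $wUV$ or $w(1-U)(1-V)$, with $w\ge0$.

\begin{proof}[Proof of Theorem~\ref{theorem:matroid}]
The identities
\[
-UV=V(1-U)-V,\qquad -(1-U)(1-V)=V(1-U)+U-1
\]
express $-\Phi$ as an affine function plus terms $wV(1-U)$ with $w\ge0$.

Build a network with one vertex for each free variable. The source represents
the constant $1$ and the sink the constant $0$. A cut assigns the value $1$ to
the variables on its source side. We add the following arcs.
\begin{itemize}
\item For a term $wV(1-U)$, an arc $V\to U$ of capacity $w$.
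\item For a linear term $wU$, an arc from $U$ to the sink of capacity $w$ if
$w>0$, and an arc from the source to $U$ of capacity $-w$ if $w<0$.
\item For a constraint $U\le V$, an arc $U\to V$ of infinite capacity.
\end{itemize}
The finite cuts are exactly the solutions of
\eqref{equation:c1}--\eqref{equation:c5}, and their capacities equal $-\Phi$
plus a fixed constant. A finite cut exists, because the empty assignment is
feasible. So a minimum cut maximizes $\Phi$, and Lemma~\ref{lemma:thresholds}
turns it into an optimal feasible assignment.

A minimum cut in a network with $v$ vertices and $e$ arcs can be found in
$O(ve)$ time~\citep{Orlin-2013}. Here $v=O(T^2)$ and $e=O(T^3)$, which gives
$O(T^5)$.

For format choice, we answer the oracle calls with one counter per advertiser.
Each call in the initial scan takes $O(1)$ time, and each of the $O(T^4)$ later
calls takes $O(T)$ time. So the stated time bound includes the oracle.
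\end{proof}

\citet{Gu-2022} price this extension by fixing an optimal combination of formats
and applying the basic pricing rule. The assignment above supplies such a
combination, with an arbitrary format for each advertiser that is not displayed.
Theorems~\ref{theorem:layout} and~\ref{theorem:pricing} then give the prices.
Alternatively, the VCG payment of a displayed advertiser takes one more run of
the algorithm, with that advertiser's ads removed.

\subsection{Many ads from the same advertiser}

In the second setting, any number of an advertiser's ads may be displayed, so
Theorem~\ref{theorem:layout} gives the layout. The pricing rule of
\citet{Gu-2022} handles one advertiser at a time and visits its displayed ads
from last to first. Each ad receives its GSP-like price under the current bids,
and its bid is then lowered to that price. The original bids are restored before
the next advertiser is handled.

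\begin{theorem}
\label{theorem:many}
Under Definition~\ref{definition:model}, given $z^*$ and the sorted scores,
these prices can be computed for all advertisers in $O(T\log T)$ total time.
\end{theorem}

\begin{proof}
Lowering a bid to its GSP-like price keeps the scores sorted and keeps $z^*$
optimal. Hence Lemma~\ref{lemma:strip} applies to the current scores at every
stage, always with the same $z^*$. Formula \eqref{equation:gsp} therefore
remains valid on the same graph $G$, with the current edge weights.

Describe the edges between two consecutive layers by a matrix of size at most
$5\times5$, with $-\infty$ for missing edges. Store these $T$ matrices at the
leaves of a balanced binary tree, and store at each internal node the
$(\max,+)$ product of its children. We can then change an edge weight, or obtain
a value $A(q)$ or $B(q)$, in $O(\log T)$ time.

Pricing an ad that is placed by $s$ edges takes $O(s+1)$ queries. Lowering its
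bid and later restoring it takes $2s$ changes. Each ad is priced once, and each
edge places at most one ad. So there are $O(T)$ operations in total.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2009)]{Agarwal-2009}
P.~K. Agarwal, J.~M. Phillips, and B.~Sadri.
Lipschitz unimodal and isotonic regression on paths and trees.
arXiv:0912.5182, 2009.

\bibitem[Aggarwal et~al.(2006)]{Aggarwal-2006}
G.~Aggarwal, A.~Goel, and R.~Motwani.
Truthful auctions for pricing search keywords.
In \emph{ACM Conference on Electronic Commerce}, 2006.

\bibitem[Aggarwal et~al.(2022)]{Aggarwal-2022}
G.~Aggarwal, K.~Bhawalkar, A.~Mehta, D.~Mohan, and A.~Psomas.
Simple mechanisms for welfare maximization in rich advertising auctions.
arXiv:2206.02948, 2022.

\bibitem[Batziou et~al.(2026)]{Batziou-2026}
E.~Batziou, G.~Birmpas, G.~Chionas, and P.~Krysta.
Position auctions with a capacity constraint.
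arXiv:2605.12040, 2026.

\bibitem[Cavallo et~al.(2017)]{Cavallo-2017}
R.~Cavallo, P.~Krishnamurthy, M.~Sviridenko, and C.~A. Wilkens.
Sponsored search auctions with rich ads.
arXiv:1701.05948, 2017.

\bibitem[Cavallo et~al.(2018)]{Cavallo-2018}
R.~Cavallo, M.~Sviridenko, and C.~A. Wilkens.
Matching auctions for search and native ads.
In \emph{ACM Conference on Economics and Computation}, 2018.

\bibitem[Colini-Baldeschi et~al.(2019)]{Colini-Baldeschi-2019}
R.~Colini-Baldeschi, J.~Mestre, O.~Schrijvers, and C.~A. Wilkens.
The ad types problem.
arXiv:1907.04400, 2019.

\bibitem[Deng et~al.(2013)]{Deng-2013}
X.~Deng, P.~W. Goldberg, Y.~Sun, B.~Tang, and J.~Zhang.
Pricing ad slots with consecutive multi-unit demand.
arXiv:1308.1382, 2013.

\bibitem[Edelman et~al.(2007)]{Edelman-2007}
B.~Edelman, M.~Ostrovsky, and M.~Schwarz.
Internet advertising and the generalized second-price auction: Selling billions
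of dollars worth of keywords.
\emph{American Economic Review}, 97(1), 2007.

\bibitem[Edmonds(1970)]{Edmonds-1970}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem[Gu et~al.(2022)]{Gu-2022}
J.~Gu, D.~P\'al, and K.~Ryan.
Auction for double-wide ads.
arXiv:2207.04172, 2022.

\bibitem[Hochbaum(2010)]{Hochbaum-2010}
D.~S. Hochbaum.
Complexity and approximations for submodular minimization problems on two
variables per inequality constraints.
arXiv:1010.1945, 2010.

\bibitem[Hochbaum and Shanthikumar(1990)]{Hochbaum-1990}
D.~S. Hochbaum and J.~G. Shanthikumar.
Convex separable optimization is not much harder than linear optimization.
\emph{Journal of the ACM}, 37(4), 1990.

\bibitem[Ishikawa(2003)]{Ishikawa-2003}
H.~Ishikawa.
Exact optimization for Markov random fields with convex priors.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 25(10), 2003.

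\bibitem[Murota(2003)]{Murota-2003}
K.~Murota.
\emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem[Orlin(2013)]{Orlin-2013}
J.~B. Orlin.
Max flows in $O(nm)$ time, or better.
In \emph{ACM Symposium on Theory of Computing}, 2013.

\bibitem[Picard and Ratliff(1975)]{Picard-1975}
J.-C. Picard and H.~D. Ratliff.
Minimum cuts and related problems.
\emph{Networks}, 5(4), 1975.

\bibitem[Rado(1942)]{Rado-1942}
R.~Rado.
A theorem on independence relations.
\emph{Quarterly Journal of Mathematics}, 13, 1942.

\bibitem[Varian(2007)]{Varian-2007}
H.~R. Varian.
Position auctions.
\emph{International Journal of Industrial Organization}, 25(6), 2007.

\end{thebibliography}

\end{document}
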